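# UNIFORM DONSKER CLASSES AND NONLINEAR STATISTICS

Claude

*Autonomous unpublished manuscript*

Consider random signed measures $Z_n$, each an arbitrary function of finitely many independent variables, and let $D_{ni}$ be the change in $Z_n$ when the $i$th variable is redrawn. Call $\{Z_n\}$ *stable* if $E(\sum_i\|D_{ni}\|^2)^{1/2}$ is bounded and $\max_i\|D_{ni}\|\to0$ in probability, the norm being total variation. We prove that a countable, uniformly bounded class $\mathscr F$ is a uniform Donsker class if and only if every stable sequence, centered at its mean, can eventually be approximated in $l^\infty(\mathscr F)$, to any given accuracy in probability, by a bounded number of its own coordinates. No linearity, differentiability, locality or entropy condition is assumed. For stable sequences indexed by such a class, weak convergence therefore reduces to finite-dimensional statements, taken uniformly in the choice of functions. For estimators that move by $O(1/n)$ in total variation when one observation is replaced, the same reduction holds for asymptotic linearity and bootstrap consistency, uniformly over any collection of sampling laws.

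*AMS subject classifications.* Primary 60F17, 62G09; secondary 60B12, 60E15.

*Key words and phrases.* Asymptotic equicontinuity, bootstrap, bounded differences, Hájek projection, nonlinear statistic, transportation inequality, uniform Donsker class.

## 0. Introduction

Giné and Zinn (1991) gave a Gaussian characterization of the classes over which the empirical process obeys the central limit theorem uniformly in the sampling law. Sheehy and Wellner (1992) developed the theory for a prescribed collection of laws and applied it to moving laws and to the bootstrap. Both papers treat the empirical measure, which is a sum of independent terms. The same statistical questions arise for estimators that are not sums, such as a shape-constrained estimator or the empirical measure of a subsample chosen by an optimization algorithm. Tightness is then usually obtained from extra structure, for example Hadamard differentiability [van der Vaart and Wellner (1996), Chapter 3.9] or a Hoeffding expansion of finite order [Arcones and Giné (1993)].

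We show that over a uniform Donsker class this structure is unnecessary. The only feature of $\sqrt n\,\mathbb P_n$ that tightness requires is that replacing one observation moves it by $O(n^{-1/2})$ in total variation. Every measure-valued function of independent variables with this property, or an averaged form of it, is asymptotically equicontinuous about its mean. Among countable, uniformly bounded classes, this characterizes the uniform Donsker classes. The limits need not be Gaussian. We do not bound the bias or give rates, but identifying the limit and controlling the bias become finite-dimensional problems.

The closest earlier result is the theorem of Ivanisvili, van Handel and Volberg (2020) that Rademacher type equals Enflo type. Their argument shows that the processes considered here are *bounded* in probability. Boundedness also holds for some classes that are not uniform Donsker, so it cannot by itself give our conclusion. Maurer and Pontil (2019) bound uniform deviations of another family of nonlinear statistics using first and second differences. Penrose (2005) obtains finite-dimensional central limit theorems for spatial random measures from the effect of redrawing one input. As far as we know, our theorem is new even for the class of half-lines.

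The standard methods meet two obstacles. The bounded differences inequality controls increments only in the supremum distance between functions, which is useless for chaining over sets. Symmetrization produces a random $L^2$ distance, which for a nonlinear statistic need not obey a law of large numbers. We use a coupling instead. It starts from the Gaussian rotation of Maurey and Pisier [Pisier (1986)] and perturbs it by a drift paid for in relative entropy, a device going back to Föllmer [see Lehec (2013)]. Talagrand's (1996) transportation inequality keeps the cost independent of the dimension. A theorem of Dinur, Mossel and Regev (2009) then takes us from random signs to arbitrary inputs.

Section 1 contains definitions and the boundedness estimate. The main equivalences are in Section 2. Section 3 treats weak convergence and includes a Donsker theorem for stationary random fields. Section 4 treats estimators and the bootstrap. The principal proof occupies Sections 5 and 6.

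## 1. Stable statistics

Let $(A,\mathbb A)$ be a measurable space with $\mathbb A$ countably generated, and let $\mathbf M$ be the set of probability measures on it. Throughout, $\mathscr F$ is a countable class of measurable functions. Except in Theorem 2.2, its proof and Corollary 2.1, we assume $|f|\le1$ for $f\in\mathscr F$. For a finite signed measure $\mu$ we write $\mu(f)=\int f\,d\mu$ and $\|\mu\|=|\mu|(A)$.

Our notation follows Sheehy and Wellner (1992). The empirical process is $\mathbb X_n^P=\sqrt n(\mathbb P_n-P)$. The $P$-Brownian bridge $G_P$ and the $P$-Brownian motion $W_P$ have natural pseudometrics
$$\rho_P(f,g)=\{\operatorname{Var}_P(f-g)\}^{1/2},\qquad e_P(f,g)=\{P(f-g)^2\}^{1/2}.$$
Put $\|y\|_{\mathscr F}=\sup_f|y(f)|$ and $\|y\|_{\mathscr F'(\delta,d)}=\sup_{d(f,g)\le\delta}|y(f)-y(g)|$. Covering numbers are denoted by $N(\varepsilon,\mathscr F,d)$. For $\mathscr P\subset\mathbf M$, the notation $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ means
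$$\sup_{P\in\mathscr P}E\|G_P\|_{\mathscr F}<\infty,\qquad \lim_{\delta\downarrow0}\sup_{P\in\mathscr P}E\|G_P\|_{\mathscr F'(\delta,\rho_P)}=0.\tag{1.1}$$
Let $d_{BL^*}(Y,Y')=\sup_h|E^*h(Y)-E^*h(Y')|$, where $h$ ranges over the functions that are bounded by 1 and 1-Lipschitz for the supremum norm. The class is *uniform Donsker*, written $\mathscr F\in\mathrm{CLT}_u$, if $\mathscr F\in\mathrm{PG}_u(\mathbf M)$ and $\sup_Pd_{BL^*}(\mathbb X_n^P,G_P)\to0$. Giné and Zinn (1991) proved that the first condition implies the second.

**DEFINITION 1.1.** A *statistic* is a random finite signed measure $Z=z(X)$, where $X=(X_1,\dots,X_N)$ has independent coordinates in arbitrary measurable spaces and $x\mapsto z(x)(C)$ is measurable for each $C\in\mathbb A$. With $X'$ an independent copy of $X$, set
$$D_i=z(X_1,\dots,X_{i-1},X_i',X_{i+1},\dots,X_N)-z(X),$$
$$S(Z)=E\Big(\sum_i\|D_i\|^2\Big)^{1/2},\qquad \tau(Z)=E\big(1\wedge\max_i\|D_i\|\big).$$
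A sequence of statistics is *stable* if $\sup_nS(Z_n)<\infty$ and $\tau(Z_n)\to0$.

The number and the laws of the inputs may change with $n$. Limit theorems for stable sequences are therefore uniform in these laws.

**DEFINITION 1.2.** A sequence of processes $Y_n$ on $\mathscr F$ is *finitely approximable* if for every $\varepsilon>0$ there is an integer $k$ such that, for all large $n$, some nonrandom partition of $\mathscr F$ into at most $k$ cells satisfies
$$\Pr\{Y_n\text{ oscillates by more than }\varepsilon\text{ on some cell}\}\le\varepsilon.$$

With partitions independent of $n$ and tight marginals, this is the usual criterion for asymptotic tightness. Dependence on $n$ must be allowed even for $\mathbb X_n^{P_n}$.

The following estimate is essentially due to Ivanisvili, van Handel and Volberg (2020). Its short proof is included in Section 5.

**PROPOSITION 1.1.** *If $\Gamma=\sup_{P\in\mathbf M}E\|W_P\|_{\mathscr F}<\infty$, then every statistic satisfies*
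$$E\|z(X)-z(X')\|_{\mathscr F}\le8\Gamma S(Z).$$

When $S(Z)<\infty$, the mean $EZ\in l^\infty(\mathscr F)$ is defined coordinatewise, and we write $\bar Z=Z-EZ$. The proposition gives $E\|\bar Z\|_{\mathscr F}\le8\Gamma S(Z)$.

## 2. Uniform Donsker classes and stable sequences

Our main result is the following.

**THEOREM 2.1.** *For a countable class $\mathscr F$ bounded by 1, the following statements are equivalent.*

(A) $\mathscr F\in\mathrm{CLT}_u$.

(B) *For every stable sequence, $\{\bar Z_n\}$ is finitely approximable.*

(C) *For every stable sequence and every $\varepsilon>0$,*
$$\limsup_nN(\varepsilon,\mathscr F,d_n)<\infty,\qquad\lim_{\delta\downarrow0}\limsup_n\Pr\{\|\bar Z_n\|_{\mathscr F'(\delta,d_n)}>\varepsilon\}=0,$$
*where $d_n(f,g)=E(1\wedge|\bar Z_n(f)-\bar Z_n(g)|)$.*

The difficult implication is that (A) implies (B). It rests on a nonasymptotic compactness theorem, which we state for a general convex collection $\mathscr P$.

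**DEFINITION 2.1.** Let $B$ be a normed space with a linear map $a\mapsto(a(f))_{f\in\mathscr F}$ into $l^\infty(\mathscr F)$. Call $B$ *$\mathscr P$-dominated* if for each $a\in B$ there is $Q_a\in\mathscr P$ such that, for all $f,g\in\mathscr F$,
$$|a(f)|\le\|a\|\,Q_a(f^2)^{1/2},\qquad|a(f)-a(g)|\le\|a\|\,e_{Q_a}(f,g).$$

The finite signed measures are $\mathbf M$-dominated, with $Q_\mu=|\mu|/\|\mu\|$. Definition 1.1 extends to $B$-valued statistics, where we require $z(x)(f)$ and $\|z(x)-z(x')\|$ to be measurable.

**THEOREM 2.2.** *Let $\mathscr P$ be convex, let $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ be countable with $P(f^2)\le1$ for all $P\in\mathscr P$ and $f\in\mathscr F$, and let $B$ be $\mathscr P$-dominated. For all $\varepsilon,L>0$ there are $M<\infty$ and $\tau_0>0$, depending only on $\varepsilon,L,\mathscr F,\mathscr P$, with the following property. For every $B$-valued statistic with $S(Z)\le L$ and $\tau(Z)\le\tau_0$, there are nonrandom $y_1,\dots,y_M\in l^\infty(\mathscr F)$ such that*
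$$\Pr\Big\{\min_{j\le M}\|Z-y_j\|_{\mathscr F}>\varepsilon\Big\}\le\varepsilon.\tag{2.1}$$

Theorem 2.2 is proved in Sections 5 and 6.

**PROOF OF THEOREM 2.1.** *(A) implies (B).* Fix $\varepsilon>0$. By Proposition 1.1 there is $R$ with $\Pr\{\|\bar Z_n\|_{\mathscr F}>R\}\le\varepsilon$ for all $n$. For large $n$, take the balls in (2.1), translate them by $-EZ_n$, and discard those that miss $\{\|y\|_{\mathscr F}\le R\}$. The remaining centers have norm at most $R+\varepsilon$. Partition $\mathscr F$ into at most $(2R/\varepsilon+3)^M$ cells on which each center oscillates by at most $\varepsilon$. With probability at least $1-2\varepsilon$, the process $\bar Z_n$ oscillates by at most $3\varepsilon$ on every cell.

*(B) implies (C).* Take the partition of Definition 1.2 for a tolerance $\eta<1$. Its $k$ cells have $d_n$-diameter at most $2\eta$, which gives the first assertion. For each pair of cells containing functions at $d_n$-distance at most $\delta$, select one such pair of functions. Markov's inequality for the selected pairs gives
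$$\Pr\{\|\bar Z_n\|_{\mathscr F'(\delta,d_n)}>3\eta\}\le\eta+k^2\delta/\eta.$$
Let $n\to\infty$, then $\delta\downarrow0$, then $\eta\downarrow0$.

*(C) implies (A).* Under any sequence of laws $P_n$, the sequence $Z_n=\sqrt n\,\mathbb P_n$ is stable, $\bar Z_n=\mathbb X_n^{P_n}$ and $d_n\le\rho_{P_n}$. Since $\{P_n\}$ is arbitrary, $\mathbb X_n^P$ is asymptotically $\rho_P$-equicontinuous uniformly in $P$.

Suppose that for some $\varepsilon>0$ and every $j$ there are a law $Q_j$ and $j$ functions that are $\varepsilon$-separated in $\rho_{Q_j}$. By the scalar central limit theorem we can choose $n_1<n_2<\cdots$ so that, with $P_{n_j}=Q_j$, these functions are $c(\varepsilon)$-separated in $d_{n_j}$ for some $c(\varepsilon)>0$. This contradicts (C). Hence $(\mathscr F,\rho_P)$ is totally bounded uniformly in $P$. These two uniform properties imply (A) by Theorem 2.1 of Sheehy and Wellner (1992). □

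Unbounded classes are handled by weighting the norm.

**COROLLARY 2.1.** *Let $\mathscr F$ be countable with a measurable envelope $0<F<\infty$, and suppose $\{f/F:f\in\mathscr F\}\in\mathrm{CLT}_u$. Then (B) and (C) hold when statistics and stability are defined with the norm $\int F\,d|\mu|$.*

**PROOF.** Apply Theorem 2.1 to the measures $F\,dZ_n$ and the functions $f/F$. □

The hypothesis holds under Pollard's uniform entropy condition for $(\mathscr F,F)$. If $F$ is uniformly square integrable under $\{P_n\}$, then $\sqrt n\,\mathbb P_n$ is stable for the weighted norm. For countable classes, the equicontinuity in Theorem 2.3 of Sheehy and Wellner (1992) is thus the linear case of the corollary.

Three examples show the role of the hypotheses. In the first two, $\mathscr F$ consists of the indicators of half-lines with rational endpoints, so distinct point masses are at distance 1.

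**EXAMPLE 2.1.** Let $Z_n=\delta_{X_1}$ with $X_1$ uniform on $[0,1]$. Then $S(Z_n)=2$, but $\{\bar Z_n\}$ is not finitely approximable. The condition on $\tau$ cannot be dropped.

**EXAMPLE 2.2.** Take $n$ disjoint blocks of $2n^4+1$ fair bits. Let $J$ be the integer whose binary digits are the block majorities, and let $Z_n=\delta_J$. All the $D_i$ vanish with probability $1-O(1/n)$, yet $J$ is uniform on $2^n$ values. Thus $(\sum_i\|D_i\|^2)^{1/2}$ being bounded in probability is not enough.

**EXAMPLE 2.3.** Let $A=\mathbb N$ and let $\mathscr F$ be a countable dense subset of the unit ball of $l^2$. Then $\Gamma\le1$. If $P$ is uniform on $k$ points, the $\rho_P$-diameter of $\mathscr F$ is at most $2/\sqrt k$, while $E\|G_P\|_{\mathscr F}\to1$. So Proposition 1.1 applies, although (A), (B) and (C) fail.

## 3. Weak convergence of stable sequences

We now allow arbitrary centerings. For processes $Y,Y'$, let $\Delta_k(Y,Y')$ be the supremum over $f_1,\dots,f_k\in\mathscr F$ of the bounded Lipschitz distance between the vectors $(Y(f_j))_{j\le k}$ and $(Y'(f_j))_{j\le k}$.

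**THEOREM 3.1.** *Suppose $\mathscr F\in\mathrm{CLT}_u$. Let $Y_n=Z_n-b_n$ and $Y_n'=Z_n'-b_n'$, where $\{Z_n\},\{Z_n'\}$ are stable and $b_n,b_n'\in l^\infty(\mathscr F)$ are nonrandom.*

(i) *$d_{BL^*}(Y_n,Y_n')\to0$ if and only if $\Delta_k(Y_n,Y_n')\to0$ for every $k$. In particular, if $Y_n(f_n)\to0$ in probability for every nonrandom sequence $f_n\in\mathscr F$, then $\|Y_n\|_{\mathscr F}\to0$ in probability.*

(ii) *Let $\rho$ be a totally bounded pseudometric on $\mathscr F$. Then $Y_n$ converges weakly in $l^\infty(\mathscr F)$ to a process with uniformly $\rho$-continuous paths if and only if its finite-dimensional laws converge and $Y_n(f_n)-Y_n(g_n)\to0$ in probability for all nonrandom sequences with $\rho(f_n,g_n)\to0$.*

**PROOF.** (i) Only sufficiency needs proof. By Proposition 1.1, $\|\bar Z_n\|_{\mathscr F}$ and $\|\bar Z_n'\|_{\mathscr F}$ are bounded in mean. Hence $\Delta_1(Y_n,Y_n')\to0$ forces $\|EY_n-EY_n'\|_{\mathscr F}$ to be bounded. Subtract $EY_n$ from both processes, which changes none of the distances. A bounded nonrandom sequence is finitely approximable, so by Theorem 2.1 both sequences now are. Take a common refinement of their partitions, and let $r:\mathscr F\to\mathscr F$ send each cell to one of its members. Then
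$$\begin{aligned}d_{BL^*}(Y_n,Y_n')\le{}&E(2\wedge\|Y_n-Y_n\circ r\|_{\mathscr F})+E(2\wedge\|Y_n'-Y_n'\circ r\|_{\mathscr F})\\&+d_{BL^*}(Y_n\circ r,Y_n'\circ r).\end{aligned}\tag{3.1}$$
The first two terms can be made arbitrarily small with a bounded number $k$ of cells, and the third is at most $\Delta_k(Y_n,Y_n')$. For the last assertion take $Y_n'=0$.

(ii) By van der Vaart and Wellner [(1996), Section 1.5], the conditions are necessary, and for sufficiency we need only show that $\|Y_n\|_{\mathscr F'(\delta_n,\rho)}\to0$ in probability whenever $\delta_n\to0$. Use (2.1) to cover $Y_n$ by $M$ balls of radius $\varepsilon$, and discard those of probability less than $\varepsilon/M$. For large $n$, the hypothesis gives
$$\sup_{\rho(f,g)\le\delta_n}\Pr\{|Y_n(f)-Y_n(g)|>\varepsilon\}<\varepsilon/M.$$
Each remaining center $y$ therefore has $|y(f)-y(g)|\le3\varepsilon$ for all these pairs. Hence $\|Y_n\|_{\mathscr F'(\delta_n,\rho)}\le5\varepsilon$ with probability at least $1-2\varepsilon$. □

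The increment condition in (ii) can be checked through the measure $\lambda_n=\sum_iE(\|D_{ni}\|\,|D_{ni}|)$. For bounded $g$, the Efron–Stein and Cauchy–Schwarz inequalities give
$$\operatorname{Var}Z_n(g)\le\lambda_n(g^2).\tag{3.2}$$

**COROLLARY 3.1.** *Suppose $\tau(Z_n)\to0$ and $\lambda_n\le\lambda+\lambda_n'$, where $\lambda,\lambda_n'$ are finite measures and $\lambda_n'(A)\to0$. Suppose $\bar Z_n(g)$ converges in law for every $g$ in some linear space of bounded measurable functions that is dense in $L^2(\lambda)$. Then, for every $\mathscr F\in\mathrm{CLT}_u$, the sequence $\bar Z_n$ converges weakly in $l^\infty(\mathscr F)$ to a tight limit.*

**PROOF.** The sequence is stable because $S(Z_n)^2\le\lambda_n(A)$. By (3.2), convergence in law extends to all bounded $g$, so the finite-dimensional laws converge. Apply Theorem 3.1(ii) with the $L^2(\lambda)$ distance, using (3.2) again. □

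As an application, let $(X_u)_{u\in\mathbb Z^d}$ be iid and let $U_v=\phi((X_{u+v})_u)$ for a measurable map $\phi$ into $A$. Write $U_v^u$ for the value of $U_v$ after $X_u$ is redrawn. Let $J_{uv}=\frac12\|\delta_{U_v}-\delta_{U_v^u}\|$ indicate a change, and let $C_u=\sum_vJ_{uv}$ count the sites that change.

**COROLLARY 3.2.** *If $EC_0^2<\infty$ and $\mathscr F\in\mathrm{CLT}_u$, then the empirical process of $\{U_v:v\in\Lambda_n\}$, with $\Lambda_n=\{1,\dots,n\}^d$, converges weakly in $l^\infty(\mathscr F)$ to a tight Gaussian process.*

**PROOF.** Put $Z_n=n^{-d/2}\sum_{v\in\Lambda_n}\delta_{U_v}$ and $w(v-u)=E(C_uJ_{uv})$, so that $\sum_vw(v)=EC_0^2$. By stationarity,
$$\sum_uE(\|D_u\|\,|D_u|)\le\lambda\equiv2\sum_uE\{C_uJ_{u0}(\delta_{U_0}+\delta_{U_0^u})\},$$
$$\sum_uE\|D_u\|^21_{[\|D_u\|>\varepsilon]}\le4EC_0^21_{[2C_0>\varepsilon n^{d/2}]}\to0,$$
and $\lambda(A)=4EC_0^2$.

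To have finitely many inputs, merge all $X_u$ outside a finite set $\Lambda_n'$ into one. Redrawing this input changes $\delta_{U_v}$ with probability at most $\sum_{u\notin\Lambda_n'}EJ_{uv}$. Indeed, for a finite-valued function of $U_v$ this follows by telescoping over finitely many coordinates and passing to the limit, and $\mathbb A$ is generated by an increasing sequence of finite partitions. So for $\Lambda_n'$ large enough, the merged input contributes mass at most $1/n$ to $\lambda_n$.

It remains to prove that $\bar Z_n(g)$ is asymptotically normal when $|g|\le1$. We use the martingale method, as in Penrose (2005). Let $\mathscr G_u$ be generated by the $X_t$ with $t\preceq u$ in lexicographic order, and set $\zeta_u=E\{\sum_v(g(U_v)-g(U_v^u))\mid\mathscr G_u\}$. These are stationary, square integrable martingale differences. Comparison with the orthogonal expansion $\bar Z_n(g)=-\sum_uE(D_u(g)\mid\mathscr G_u)$ gives
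$$E\Big(\bar Z_n(g)-n^{-d/2}\sum_{u\in\Lambda_n}\zeta_u\Big)^2\le4n^{-d}\sum w(v-u)\to0,$$
where the last sum is over pairs with exactly one of $u,v$ in $\Lambda_n$. The ergodic theorem and the martingale central limit theorem give normality. Corollary 3.1 completes the proof. □

## 4. Applications to estimators and resampling

In this section $\mathscr F\in\mathrm{CLT}_u$. The observations $X_1,\dots,X_n$ are iid with law $P$ in an arbitrary collection $\mathscr Q$, on a sample space that may differ from $A$. We consider statistics $T_n=t_n(X_1,\dots,X_n)$ such that, for a constant $c$ and all $n$,
$$\|t_n(x)-t_n(x')\|\le c/n\quad\text{whenever }x,x'\text{ differ in one coordinate}.\tag{4.1}$$
Then $\sqrt n\,T_n$ is stable under every sequence of sampling laws.

**EXAMPLE 4.1.** Let $t$ map finitely supported positive measures to positive measures, preserving order and total mass. Comparing $t(\mu)$ and $t(\nu)$ with $t(\mu\wedge\nu)$ gives $\|t(\mu)-t(\nu)\|\le\|\mu-\nu\|$, as observed by Crandall and Tartar (1980). So $T_n=t(\mathbb P_n)$ satisfies (4.1) with $c=2$. The Grenander estimator on $(0,\infty)$ is of this form, since its density is
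$$x\mapsto\inf_{0\le a<x}\ \sup_{b\ge x}\ \frac{\mathbb P_n(a,b]}{b-a}.$$
Its fluctuations about its mean are thus finitely approximable over $\mathscr F$, whether or not $P$ has a decreasing density. Söhl (2015) proved central limit theorems for this estimator, including control of the bias, under regularity assumptions on the density and the class.

**EXAMPLE 4.2.** Each observation is a treated or a control unit. Among the treated–control matchings of maximal size, choose one of least total cost for an arbitrary measurable cost function, breaking ties lexicographically on the edges. This is optimal pair matching [Rosenbaum (1989)]. Let $T_n=n^{-1}\sum_{i\text{ matched}}\delta_{X_i}$.

Compare the optimal matchings with and without unit $i$. If a component of their symmetric difference avoided $i$, exchanging it between the two matchings would improve one of them. The difference is therefore empty or a single path ending at $i$, and at most two units change status. Hence (4.1) holds with $c=4$ on any covariate space, however far the rematching propagates.

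Let $\theta(P)\in l^\infty(\mathscr F)$ be any parameter, and put
$$\mathbb Y_n=\sqrt n\,(T_n-\theta(P)),\qquad\mathbb H_n=\sqrt n\sum_{i=1}^n\{E(T_n\mid X_i)-ET_n\}.$$
Thus $\mathbb H_n$ is the Hájek projection. Let $\mathbb G_{n,P}$ be the centered Gaussian process with the covariance of $\mathbb H_n$.

**THEOREM 4.1.** *Assume (4.1), and suppose that for every $\varepsilon>0$,*
$$\sup_{P\in\mathscr Q}\sup_{f\in\mathscr F}\Pr\nolimits_P\{|\mathbb Y_n(f)-\mathbb H_n(f)|>\varepsilon\}\to0.$$
*Then, uniformly in $P\in\mathscr Q$, we have $\|\mathbb Y_n-\mathbb H_n\|_{\mathscr F}\to0$ in probability and $d_{BL^*}(\mathbb Y_n,\mathbb G_{n,P})\to0$.*

**PROOF.** Fix any sequence $P_n\in\mathscr Q$. Replacing one observation moves $\mathbb H_n$ by at most $c/\sqrt n$, so $\mathbb H_n$ and $\sqrt n\,T_n-\mathbb H_n$ are stable. Theorem 3.1(i) gives the first assertion.

By (3.2), the increments of $\mathbb G_{n,P_n}$ are dominated in $L^2$ by $c\,e_{Q_n}$ for some $Q_n\in\mathbf M$. These processes are therefore finitely approximable, by Lemma 5.1 below. Lindeberg's theorem, along subsequences on which the covariances converge, gives $\Delta_k(\mathbb H_n,\mathbb G_{n,P_n})\to0$. Now apply (3.1). □

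For the bootstrap, let a law $\hat P_n$ and a centering $\hat\theta_n\in l^\infty(\mathscr F)$ depend on the data in any way. Given the data, draw $X_1^\#,\dots,X_m^\#$ iid from $\hat P_n$, where $m=m(n)\to\infty$, and set
$$\mathbb Y_n^\#=\sqrt m\,\{t_m(X_1^\#,\dots,X_m^\#)-\hat\theta_n\}.$$
Let $\beta_n$ be the $d_{BL^*}$ distance between the conditional law of $\mathbb Y_n^\#$ and the law of $\mathbb Y_n$. Let $\beta_n(\mathbf f)$ be the corresponding distance for the coordinates $\mathbf f\in\mathscr F^k$. Call the bootstrap *uniformly consistent* if $\sup_{P\in\mathscr Q}E_P^*\beta_n\to0$.

**THEOREM 4.2.** *Assume (4.1).*

(i) *The bootstrap is uniformly consistent if and only if, for every $k$,*
$$\sup_{P\in\mathscr Q}E_P^*\sup_{\mathbf f\in\mathscr F^k}\beta_n(\mathbf f)\to0.$$

(ii) *If $\hat P_n=\mathbb P_n$, $\hat\theta_n=T_n$ and $m=O(n)$, it is uniformly consistent if and only if, for every $k$,*
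$$\sup_{P\in\mathscr Q}\sup_{\mathbf f\in\mathscr F^k}E_P\beta_n(\mathbf f)\to0.$$

**PROOF.** Necessity is clear in both parts.

(i) For each $\varepsilon>0$ there is an integer $k$ with the following property. If $n,m\ge k$, and $Y,Y'$ are arbitrary nonrandom translates of $\sqrt n\,T_n$ and $\sqrt m\,T_m$ under any two sampling laws, then $\Delta_k(Y,Y')\le1/k$ implies $d_{BL^*}(Y,Y')\le\varepsilon$. Otherwise a sequence of counterexamples would contradict Theorem 3.1(i). Apply this for each value of the data.

(ii) Regard $\mathbb Y_n^\#$ as a statistic of the $n$ observations and the $m$ independent resampling indices. Changing an index moves it by at most $c/\sqrt m$. Changing $X_i$ moves it by at most $c\sqrt m(M_i/m+1/n)$, where $M_i$ is the number of times $i$ is drawn. Since $m/n$ is bounded,
$$\sum_iEM_i^2=O(m),\qquad\sum_iEM_i^4=O(m).$$
So $\{\mathbb Y_n^\#\}$ is stable along every sequence $P_n\in\mathscr Q$.

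The hypothesis for $k=1$ implies that $\|E\mathbb Y_n^\#-E\mathbb Y_n\|_{\mathscr F}$ is bounded. After subtracting $E\mathbb Y_n$, we can therefore choose the map $r$ in the proof of Theorem 3.1 independently of the data. Apply (3.1) conditionally on the data and take expectations. □

## 5. Proofs for Sections 1 and 2: Random signs

In this section and the next we assume the hypotheses of Theorem 2.2. We use the Sudakov–Fernique comparison and the Gaussian concentration and isoperimetric inequalities; see Boucheron, Lugosi and Massart (2013). Put
$$\Gamma=\sup_{P\in\mathscr P}E\|W_P\|_{\mathscr F},\qquad\omega(\delta)=\sup_{P\in\mathscr P}E\|W_P\|_{\mathscr F'(\delta,e_P)}.$$
Let $K(\delta)$ be the least integer such that, for each $P\in\mathscr P$, the class splits into at most $K(\delta)$ cells of $e_P$-diameter at most $\delta$.

The process $W_P$ is $G_P$ plus an independent standard normal multiple of $P$. Hence (1.1) gives $\Gamma<\infty$ and $\omega(\delta)\to0$. Lemma 5.1 of Sheehy and Wellner (1992) states that (1.1) implies $\delta^2\sup_{P\in\mathscr P}\log N(\delta,\mathscr F,\rho_P)\to0$. Since $e_P^2(f,g)=\rho_P^2(f,g)+(Pf-Pg)^2$ and $|Pf|\le1$, it follows that
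$$\kappa(\delta)\equiv\omega(\delta)+\delta\sqrt{2\log(2K(\delta))}\to0\quad\text{as }\delta\downarrow0.$$

For $a=(a_1,\dots,a_n)\in B^n$ and $y\in\mathbb R^n$, write $|a|=(\sum\|a_i\|^2)^{1/2}$ and $a\cdot y=\sum a_iy_i$. Let $a[f]=(a_i(f))_{i\le n}\in\mathbb R^n$. By convexity, $Q=|a|^{-2}\sum\|a_i\|^2Q_{a_i}$ belongs to $\mathscr P$ (any $Q\in\mathscr P$ will do if $a=0$), and
$$|a[f]|\le|a|\,Q(f^2)^{1/2}\le|a|,\qquad|a[f]-a[g]|\le|a|\,e_Q(f,g).\tag{5.1}$$
The letter $\xi$ denotes a standard normal vector and $\sigma$ a vector of independent fair signs. Gaussian comparison on $\mathscr F\cup\{0\}$ and Jensen's inequality give
$$E\|a\cdot\sigma\|_{\mathscr F}\le\sqrt{\pi/2}\,E\|a\cdot\xi\|_{\mathscr F}\le\sqrt{2\pi}\,\Gamma|a|.\tag{5.2}$$

We identify a map $z:\{-1,1\}^n\to B$ with its multilinear extension and write $\nabla z=(\partial_iz)_{i\le n}$. Its values lie in a finite-dimensional space, and $z(0)=Ez(\sigma)$.

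**PROOF OF PROPOSITION 1.1.** The argument applies to $B$-valued statistics and needs only (5.2). Let $p,q$ be seminorms such that $Ep(a\cdot\sigma)\le(\sum q(a_i)^2)^{1/2}$ for all $a$. For $0<t<1$, let $\zeta_i$ be iid signs of mean $t$, independent of $\sigma$, and put $\eta_i=\zeta_i\sigma_i$. Then $\eta$ is uniform and independent of $\zeta$. Since $\partial_iz(\eta)$ does not involve $\zeta_i$,
$$\frac d{dt}z(t\sigma)=E_\zeta\sum_i\frac{1-t\zeta_i}{1-t^2}\,\sigma_i\partial_iz(\eta)=E_\zeta\sum_i\frac{\zeta_i-t}{1-t^2}\,\eta_i\partial_iz(\eta).$$
Apply $p$, take expectations and symmetrize conditionally on $\eta$. Since $\operatorname{Var}\zeta_i=1-t^2$ and $\int_0^12(1-t^2)^{-1/2}dt=\pi$, Jensen's inequality gives
$$Ep(z(\sigma)-z(0))\le\pi E\Big(\sum_iq(\partial_iz(\sigma))^2\Big)^{1/2}.\tag{5.3}$$
By (5.2), $E\|z(\sigma)-z(0)\|_{\mathscr F}\le8\Gamma E|\nabla z(\sigma)|$.

For general inputs, condition on $(X,X')$ and let $\sigma_i$ select $X_i$ or $X_i'$. This defines a map $\tilde z$ on the cube. Unconditionally, $(\tilde z(\sigma),\tilde z(-\sigma))$ has the law of $(z(X),z(X'))$, and $2E|\nabla\tilde z(\sigma)|=S(Z)$. The triangle inequality finishes the proof. □

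The aim of this section is the following theorem. It needs no condition on $\tau$.

**THEOREM 5.1.** *For all $\varepsilon,L>0$ there is $M_0=M_0(\varepsilon,L,\mathscr F,\mathscr P)$ with the following property. For every $n$ and every $z:\{-1,1\}^n\to B$ with $E|\nabla z(\sigma)|\le L$, some union of $M_0$ balls of radius $\varepsilon$ in $l^\infty(\mathscr F)$ contains $z(\sigma)$ with probability at least $1-\varepsilon$.*

We need three lemmas. The first says that a gradient is essentially carried by a bounded number of directions.

**LEMMA 5.1.** *Let $Q\in\mathscr P$, and let $H$ be a centered Gaussian process with $E(H(f)-H(g))^2\le e_Q^2(f,g)$. Split $\mathscr F$ into at most $K(\delta)$ cells of $e_Q$-diameter at most $\delta$, and let $r$ send each cell to one of its members. Then*
$$E\|H-H\circ r\|_{\mathscr F}\le\kappa(\delta).$$
*Consequently, for each $a\in B^n$ there is an orthogonal projection $\Pi$ of rank at most $K(\delta)$ such that*
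$$E\|a\cdot(I-\Pi)\xi\|_{\mathscr F}\le\kappa(\delta)|a|.\tag{5.4}$$

**PROOF.** On each cell, each of the two suprema of $\pm(H-H\circ r)$ has mean at most $\omega(\delta)$, by comparison. By concentration, it is subgaussian about its mean with variance parameter $\delta^2$. The expected maximum of these at most $2K(\delta)$ variables is at most $\kappa(\delta)$.

For (5.4), take $Q$ from (5.1), and let $\Pi$ project onto the span of the vectors $a[r(f)]$. Apply the first assertion to $H(f)=\langle(I-\Pi)a[f],\xi\rangle/|a|$, for which $H\circ r=0$. □

Now fix $z$ as in Theorem 5.1. For $s>0$ define
$$u_s(x)=Ez(\operatorname{sgn}(x+\sqrt s\,\xi))=z(\psi_s(x_1),\dots,\psi_s(x_n)),\qquad\psi_s(t)=2\Phi(t/\sqrt s)-1.$$
Then $Eu_s(x+\sqrt t\,\xi)=u_{s+t}(x)$.

**LEMMA 5.2.** *Let $X\sim N(0,vI)$ with $v\ge1$ be independent of $\xi$, and let $\sigma=\operatorname{sgn}(X+\sqrt s\,\xi)$. Then*
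$$E|\nabla u_s(X)|\le s^{-1/4}L,\qquad E\|z(\sigma)-u_s(X)\|_{\mathscr F}\le24\Gamma s^{1/4}L.$$

**PROOF.** Let $\sigma'=\operatorname{sgn}(X+\sqrt s\,\xi')$, with $\xi'$ a further independent copy of $\xi$. Changing the sign of $(X_i,\xi_i,\xi_i')$ shows that $\sigma$ is uniform and independent of the family $(|X_i|,1_{[\sigma_i\ne\sigma_i']})_{i\le n}$.

We have $\partial_iu_s(X)=E\{\psi_s'(X_i)\partial_iz(\sigma)\mid X\}$, where $\psi_s'$ is even and
$$E\psi_s'(X_i)^2\le(2\pi)^{-1/2}\int\psi_s'(t)^2\,dt\le s^{-1/2}.$$
Jensen's inequality, first given $X$ and then given $\sigma$, proves the first bound.

Given $X$, the $\sigma_i$ are independent and $z(\sigma)$ has mean $u_s(X)$. By Proposition 1.1, applied conditionally, the second expectation in the lemma is at most
$$16\Gamma E\Big(\sum_i1_{[\sigma_i\ne\sigma_i']}\|\partial_iz(\sigma)\|^2\Big)^{1/2}.$$
Now condition on $\sigma$ and use $\Pr\{\sigma_i\ne\sigma_i'\}\le2\Pr\{|X_i|\le\sqrt s|\xi_i|\}\le2\sqrt s$. □

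The next lemma is the central step. We rotate a Gaussian vector toward an independent copy. At each step we replace by fresh noise the few components of the velocity to which the smoothed map is sensitive. This disturbs the law of the later velocities given the position. The disturbance can be repaired at a cost proportional to the entropy already spent, so the total cost does not depend on $n$.

Write $D(\cdot\|\cdot)$ for relative entropy and $I(X;Y)$ for mutual information. Talagrand's (1996) inequality states that every law $\mu$ on $\mathbb R^n$ can be coupled with $\gamma=N(0,I)$ so that the mean squared distance is at most $2D(\mu\|\gamma)$.

**LEMMA 5.3.** *Let $0<s\le1$, $s'=(1+\pi/2)s$, $\delta>0$ and $k=K(\delta)$. There is a pair $(X,Y)$ with $X\sim N(0,I)$ and $Y\sim N(0,vI)$, $1\le v\le4$, such that*
$$I(X;Y)\le(k+1)e^{5/s},\qquad E\|u_{s'}(X)-E\{u_s(Y)\mid X\}\|_{\mathscr F}\le2\kappa(\delta)s^{-1/4}L.$$

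**PROOF.** Let $h=\pi/(2m)$, with $m$ so large that $h\le1/2$ and $nh^2\le1$. For independent standard normal vectors $X,\tilde X$, put
$$R_j=X\cos jh+\tilde X\sin jh,\qquad V_j=-X\sin jh+\tilde X\cos jh.$$
For each $j$ these are independent standard normal vectors. Also $R_0=X$, $R_m=\tilde X$ and
$$E|R_{j+1}-R_j-hV_j|^2\le nh^4.\tag{a}$$
Set $s_j=s+(m-j)sh$, so that $s_0=s'$ and $s_m=s$.

*Construction.* Start with $Y_0=X$. Having defined $Y_j$, let $\mu_y$ be the conditional law of $V_j$ given $Y_j=y$. Choose an optimal quadratic coupling of $\mu_y$ and $\gamma$, measurably in $y$ [Villani (2009), Corollary 5.22]. Using fresh randomness, draw $U_j$ given $(Y_j,V_j)$ according to this coupling. Then $U_j$ is standard normal and independent of $Y_j$, and
$$E|U_j-V_j|^2\le2ED(\mu_{Y_j}\|\gamma).\tag{b}$$
Let $\Pi_j$ minimize the left side of (5.4) for $a=\nabla u_{s_j}(Y_j)$ among projections of rank at most $k$. By continuity and compactness, it can be chosen as a Borel function of $Y_j$. With fresh independent standard normal vectors $U_j',\xi_j$, define
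$$\tilde U_j=(I-\Pi_j)U_j+\Pi_jU_j',\qquad Y_{j+1}=Y_j+h\tilde U_j+\sqrt{sh}\,\xi_j.$$
Given $Y_j$, the vectors $U_j,U_j'$ are independent and standard normal. Hence $\tilde U_j$ is standard normal and independent of $Y_j$, and
$$Y_j\sim N\big(0,(1+jh^2+jsh)I\big),\qquad E|\tilde U_j-U_j|^2\le2k.\tag{c}$$
For $j\le m$ the variance lies in $[1,4]$. We take $Y=Y_m$.

*The information bound.* Define
$$H_j=D\big(\mathscr L(X,\tilde X,Y_j)\,\big\|\,\mathscr L(X,\tilde X,R_j+\sqrt{jsh}\,\xi)\big),$$
where $\xi$ is independent of $(X,\tilde X)$. Then $H_0=0$. Under the second law, $V_j$ is standard normal and independent of the third coordinate. Data processing and the chain rule therefore give
$$ED(\mu_{Y_j}\|\gamma)\le H_j.\tag{d}$$
The second law is carried from $j$ to $j+1$ by adding $R_{j+1}-R_j$ and independent $N(0,shI)$ noise to its third coordinate. The first is carried forward in the same way, with $h\tilde U_j$ in place of $R_{j+1}-R_j$. By the chain rule, convexity of relative entropy and (a)–(d),
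$$H_{j+1}-H_j\le\frac{E|h\tilde U_j-(R_{j+1}-R_j)|^2}{2sh}\le\frac{3h}{2s}(2k+2H_j+nh^2)\le\frac{3h}s(H_j+k+1).$$
Thus $H_m\le(k+1)e^{3\pi/(2s)}\le(k+1)e^{5/s}$. At $j=m$, the first and third coordinates are independent under the second law. Mutual information is at most the relative entropy with respect to any product law, so $I(X;Y)\le H_m$.

*The approximation.* Averaging $u_{s_{j+1}}(Y_{j+1})$ over $\xi_j$ gives
$$u_{s_j}(Y_j+h\tilde U_j)=u_{s_j}(Y_j)+h\nabla u_{s_j}(Y_j)\cdot\tilde U_j+r_j,\qquad\|r_j\|_{\mathscr F}\le C_{z,s}h^2|\tilde U_j|^2,$$
where $C_{z,s}$ does not depend on $m$ or $j$. Averaging over $U_j'$ removes the part of the linear term that contains $\Pi_jU_j'$. Condition on $X$ and sum over $j$. The expectation in the statement is then at most
$$h\sum_{j<m}E\|\nabla u_{s_j}(Y_j)\cdot(I-\Pi_j)U_j\|_{\mathscr F}+C_{z,s}\,nmh^2.$$
Since $U_j$ is independent of $Y_j$, it follows from (5.4), (c) and Lemma 5.2 that the first term is at most $(\pi/2)\kappa(\delta)s^{-1/4}L$. The second tends to 0 as $m\to\infty$ with $z$ fixed, so the stated bound holds for large $m$. □

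**PROOF OF THEOREM 5.1.** We may assume $z(0)=0$. Put $\eta=\varepsilon^2/6$. Choose $s\le1$ with $24\Gamma(3s)^{1/4}L\le\eta$, and then $\delta$ with $2\kappa(\delta)s^{-1/4}L\le\eta$. Take $(X,Y)$ from Lemma 5.3, and let $\sigma=\operatorname{sgn}(X+\sqrt{s'}\,\xi)$ with $\xi$ independent of $(X,Y)$. Lemmas 5.2 and 5.3 give
$$E\|z(\sigma)-E\{u_s(Y)\mid X\}\|_{\mathscr F}\le2\eta.\tag{a}$$
Let $p(x,y)$ be the density of $(X,Y)$ with respect to the product of its marginals, and let $H=(K(\delta)+1)e^{5/s}$. Since $E\log^+p(X,Y)\le H+1$, for $R>1$ we have
$$\Pr\{p(X,Y)>R\}\le(H+1)/\log R.\tag{b}$$

We next need uniform integrability of $w(Y)$, where $w=\|u_s\|_{\mathscr F}$. By (5.2) and (5.3), $Ew(Y)\le8\Gamma L$. By (5.1), the Lipschitz function $w$ satisfies $|\nabla w|\le|\nabla u_s|$ almost everywhere. Let $\mathcal I=\Phi'\circ\Phi^{-1}$. The coarea formula, Gaussian isoperimetry and Lemma 5.2 give
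$$\int_0^\infty\mathcal I(\Pr\{w(Y)>t\})\,dt\le\sqrt v\,E|\nabla w(Y)|\le2s^{-1/4}L.$$
Fix $0<q<1$. For $t\ge8\Gamma L/q$, the probability in the integrand is at most $q$. Since $\mathcal I$ is concave and $\mathcal I(0)=0$,
$$E(w(Y)-8\Gamma L/q)^+\le2s^{-1/4}L\,q/\mathcal I(q).$$
The right side tends to 0 with $q$. Choosing $q$, and then $R$ by (b), we obtain
$$Ew(Y)1_{[p(X,Y)>R]}\le\eta,\tag{c}$$
with $R$ depending only on $\varepsilon,L,\mathscr F,\mathscr P$.

Put $U=E\{u_s(Y)1_{[p(X,Y)\le R]}\mid X\}$. By (a), (c) and Markov's inequality,
$$\Pr\{\|z(\sigma)-U\|_{\mathscr F}>\varepsilon/2\}\le\varepsilon.\tag{d}$$
Let $Q_\sigma$ be the law attached to $\nabla z(\sigma)$ in (5.1). Let $Q\in\mathscr P$ be the mixture of the $Q_\sigma$ with weights proportional to $|\nabla z(\sigma)|$; if all these weights vanish, $z$ is constant and there is nothing to prove. Apply (5.3) with both seminorms equal to $a\mapsto|a(f)-a(g)|$. Together with Jensen's inequality, this gives
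$$E|z(\sigma)(f)-z(\sigma)(g)|\le\pi E\{|\nabla z(\sigma)|\,e_{Q_\sigma}(f,g)\}\le\pi L\,e_Q(f,g).$$
The same bound holds with $u_s(Y)$ in place of $z(\sigma)$, because $u_s(Y)$ is a conditional expectation of a copy of $z(\sigma)$. The truncated density is at most $R$, so almost surely
$$\|U\|_{\mathscr F}\le8\Gamma LR,\qquad|U(f)-U(g)|\le\pi LR\,e_Q(f,g)\quad\text{for all }f,g.$$
Every function with these two properties oscillates by at most $\varepsilon/4$ on each cell of one fixed partition into at most $K(\varepsilon/(4\pi LR))$ cells. All such functions can therefore be covered by balls of radius $\varepsilon/2$ whose number depends only on $\varepsilon,L,\mathscr F,\mathscr P$. Together with (d), this proves the theorem. □

## 6. Proofs for Section 2: General inputs

Conditioning on a few copies of each input reduces a statistic to a function of signs. The balls supplied by Theorem 5.1 then depend on those copies, and Example 2.1 shows that this matters. We remove the dependence by using the smallness of $\tau$.

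Let $\alpha$ be uniform on $\Sigma^N$, where $\Sigma=\{-1,1\}^2$. Given $\alpha$, choose each $\beta_i$ independently and uniformly from the three symbols other than $\alpha_i$. The *influence* of coordinate $i$ on a function $\chi$ is $E\operatorname{Var}\{\chi(\alpha)\mid\alpha_j,\ j\ne i\}$.

**THEOREM 6.1** [Dinur, Mossel and Regev (2009)]. *For each $b\in(0,1)$ there are $c_1,\delta_1>0$, independent of $N$, such that $E\phi(\alpha)\chi(\beta)\ge c_1$ whenever $\phi,\chi:\Sigma^N\to[0,1]$ have means at least $b$ and every influence of $\chi$ is less than $\delta_1$.*

This is a special case of their Theorem 3.1, which builds on the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). Our transition matrix on $\Sigma$ is symmetric and its nontrivial eigenvalues equal $-1/3$, so their Gaussian lower bound is positive. Their hypothesis concerns only the smaller of the two influences in each coordinate, so the influences of $\phi$ are unrestricted.

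**PROOF OF THEOREM 2.2.** Let $0<\varepsilon<1$. Take $M_0$ from Theorem 5.1 for the parameters $\varepsilon/4$ and $8L/\varepsilon$. Take $c_1,\delta_1$ from Theorem 6.1 for $b=\varepsilon/(4M_0)$. Set
$$\tau_0=\delta_1\varepsilon^2/100,\qquad c_0=c_1\varepsilon/4.$$
We claim that every measurable set $C$ with $\Pr\{X\in C\}\ge\varepsilon$ satisfies
$$\Pr\{X\in C,\ \|z(X)-z(X')\|_{\mathscr F}\le\varepsilon\}\ge c_0.\tag{a}$$

Let $\mathbf X=(X^a)_{a\in\Sigma}$ consist of four independent copies of $X$, independent of $(\alpha,\beta)$. Put $X^\alpha=(X_i^{\alpha_i})_{i\le N}$ and $\tilde z(\alpha)=z(X^\alpha)$. Since $\alpha_i\ne\beta_i$ for every $i$, the pair $(X^\alpha,X^\beta)$ has the law of $(X,X')$.

Given $\mathbf X$, the map $\tilde z$ is a function of $2N$ signs. Consider the $N$ differences obtained by changing, in one coordinate at a time, the first sign. Unconditionally they have the joint law of $(D_i)$. The same holds if we change the second sign, or both signs. It follows that $E|\nabla\tilde z(\alpha)|\le L$, and that
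$$\iota\equiv E\Big(1\wedge\max_{\alpha'}\|\tilde z(\alpha')-\tilde z(\alpha)\|_{\mathscr F}\ \Big|\ \mathbf X\Big)$$
has mean at most $3\tau_0$. Here $\alpha'$ ranges over the points that differ from $\alpha$ in one of the $N$ coordinates.

With probability at least $\varepsilon/2$ we have $\Pr\{X^\alpha\in C\mid\mathbf X\}\ge\varepsilon/2$. Two applications of Markov's inequality then show that, with probability at least $\varepsilon/4$,
$$\Pr\{X^\alpha\in C\mid\mathbf X\}\ge\varepsilon/2,\qquad E(|\nabla\tilde z(\alpha)|\mid\mathbf X)\le8L/\varepsilon,\qquad\iota\le24\tau_0/\varepsilon.\tag{b}$$

Fix $\mathbf X$ satisfying (b). By Theorem 5.1, there is $y\in l^\infty(\mathscr F)$ such that
$$\phi(\alpha)=1\{X^\alpha\in C,\ \|\tilde z(\alpha)-y\|_{\mathscr F}\le\varepsilon/4\}$$
has mean at least $b$. The function
$$\chi(\alpha)=1\wedge\big(2-4\|\tilde z(\alpha)-y\|_{\mathscr F}/\varepsilon\big)^+$$
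dominates $\phi$, and each of its influences is at most $4\iota/\varepsilon\le96\tau_0/\varepsilon^2<\delta_1$. Theorem 6.1 gives $E\{\phi(\alpha)\chi(\beta)\mid\mathbf X\}\ge c_1$. When $\phi(\alpha)\chi(\beta)>0$, we have $X^\alpha\in C$ and $\|\tilde z(\alpha)-\tilde z(\beta)\|_{\mathscr F}\le\varepsilon$. This last event does not involve $y$, and on (b) its conditional probability is at least $c_1$. Integrating over $\mathbf X$ proves (a).

Now let $p(x)=\Pr\{\|z(x)-z(X')\|_{\mathscr F}\le\varepsilon\}$. The set $C=\{p<c_0\}$ cannot satisfy (a), so it has probability less than $\varepsilon$. Among the values $z(x)$ with $p(x)\ge c_0$, choose a maximal family whose mutual distances exceed $2\varepsilon$. The balls of radius $\varepsilon$ about its members are disjoint, and each has probability at least $c_0$. The family therefore has at most $1/c_0$ members. By maximality, the balls of radius $2\varepsilon$ about them contain $Z$ with probability at least $1-\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ gives (2.1). □
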